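\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace,hyperref}

\newcommand{\TILT}{\textit{TILT}\xspace}
\newcommand{\Ttree}{\textit{TILT-tree}\xspace}
\newcommand{\Trho}{\textit{TILT}-$\rho$\xspace}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bb}{\mathbf b}
\newcommand{\ee}{\mathbf e}
\newcommand{\cc}{\mathbf c}
\newcommand{\hA}{\widehat A}
\newcommand{\hK}{\widehat K}
\newcommand{\hC}{\widehat C}
\newcommand{\hw}{\widehat w}
\newcommand{\UST}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\title{TILT: Tree-Informed Laplacian Triangularization\\
for Approximate Cholesky with an Unbiased Inverse}
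\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Cholesky methods for Laplacian and symmetric diagonally dominant
M-matrix (SDDM) systems replace the clique created by each pivot with a sparse
random graph of the same mean. The factored matrix $\hA$ is then an unbiased
estimate of the input $A$. The operator that is applied, however, is
$\hA^{-1}$, and it is biased. We ask whether sparse elimination can be unbiased
for the inverse instead. Among rules that see only the pivot's edges, we show
that only exact elimination is.

One random spanning tree of the input graph turns out to be enough additional
information. We introduce \TILT, which carries such a tree through the
elimination and achieves $\E[\hA^{-1}]=A^{-1}$ exactly, without computing any
effective resistance. Its first form replaces each clique by a single tree, as
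CAST does. Every sampled edge has normalized size at most $2$, and this
constant is optimal. It gives every planar SDDM matrix an inverse-unbiased
factor with at most six nonzeros per column.

The second form, \Trho, accepts any sampling rate $\rho>0$. Given the tree, its
expected time and factor size are $O(m+(\rho m+n)\log n)$, for $n$ unknowns and
$m$ edges. The eigenvalues of $\hA^{-1}A$ satisfy
$\E\sum_i(\lambda_i-1)^2/\lambda_i\le n/\rho$, a guarantee for the complete
factor that holds even at one sample per edge. At
$\rho=O(\varepsilon^{-2}\log^2n)$ the factor matches the size, time and
$(1\pm\varepsilon)$ accuracy of Kyng and Sachdeva, with no inversion bias.
\end{abstract}

\section{Introduction}

Effective resistances, diffusion scores, propagated labels, and covariances of
Gaussian fields on graphs are linear functions of the inverse of an SDDM matrix
$A$. When many such quantities are needed, it pays to build one sparse
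triangular factor $\hC$ with $\hA=\hC\hC^\top\approx A$ and to reuse it.

Randomized elimination is a standard way to build $\hC$. Removing a vertex with
neighbors $u_1,\ldots,u_d$, edge weights $a_1,\ldots,a_d$ and $a=\sum_ia_i$
leaves behind the \emph{Schur clique}
\begin{equation}\label{eq:clique}
K=\sum_{i<j}\frac{a_ia_j}{a}\,\bb_{ij}\bb_{ij}^\top,
\qquad \bb_{ij}=\ee_{u_i}-\ee_{u_j},
\end{equation}
and the algorithm inserts a sparse random $\hK$ in its place. Kyng and
Sachdeva~\cite{KS} draw clique edges independently, and Gao, Kyng and
Spielman~\cite{AC} draw a connected graph. The CAST rule of Chaitanya, Musco
and Gionis~\cite{CAST}, found independently as VAC~\cite{VAC}, draws a random
spanning tree of the clique from a Pr\"ufer code. Each of its edges has size
exactly $1$ relative to $K$, which is minimax-optimal among unbiased
inverse-marginal tree estimators~\cite{CAST}. All of these rules impose
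$\E[\hK]=K$, and hence $\E[\hA]=A$.

A pair of triangular solves applies $\hA^{-1}$, not $\hA$. Inversion is
operator convex, so unbiased rules overestimate effective resistances. At the
center of a unit-weight star, one CAST step inflates them by a factor of order
$\sqrt d$. An outer iteration can remove this error, one right-hand side at a
time. The error stays when the factor is used directly, for example to draw the
Gaussian vector $\hC^{-\top}\mathbf z$, and averaging over independent factors
does not reduce it. This suggests moving the requirement to the inverse.

\begin{question}\label{q:main}
Is there a sparse replacement of the Schur clique for which
$\E[\hA^{-1}]=A^{-1}$? Can it be a single tree? Can the factor be as cheap and
as accurate as that of Kyng and Sachdeva?
\end{question}

The difficulty is that the right correction depends on the rest of the graph
(Proposition~\ref{prop:barrier}), which changes at every pivot. We introduce
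\TILT (Tree-Informed Laplacian Triangularization), which obtains the correction
from \emph{one} random spanning tree of the whole input graph. At each pivot,
the tree steers the update and is then repaired near the pivot. The repaired
tree is again an exact random spanning tree of the new residual graph. One
initial sample therefore serves all $n$ pivots.

Our results answer all three parts of Question~\ref{q:main} affirmatively.

\begin{enumerate}
\item \textbf{An inverse-unbiased tree, and its minimax optimality.}
\Ttree replaces the clique by $d-1$ edges in $O(d)$ time, in any pivot order
chosen without looking at the carried tree. Its edges have normalized size at
most $2$, and no inverse-unbiased one-tree rule achieves a smaller constant
(Theorems~\ref{thm:unbiased} and~\ref{thm:minimax}). As a consequence, every
graph has a random minor on any prescribed terminals, with no other vertices,
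that preserves all their effective resistances in expectation
(Corollary~\ref{cor:minor}).

\item \textbf{A guarantee for the complete factor without oversampling.}
\Trho is inverse-unbiased at every rate $\rho>0$. In random pivot order, the
eigenvalues of $\hA^{-1}A$ satisfy
$\E\sum_i(\lambda_i-1)^2/\lambda_i\le n/\rho$ (Theorem~\ref{thm:bulk}). At
$\rho=1$ the factor has expected size $O(m\log n)$, and preconditioned
conjugate gradients (PCG) needs $O(n^{2/3})$ expected iterations per digit on
every graph. For CAST the same eigenvalue sum can be $\Omega(n^{3/2})$. We know
of no earlier sublinear worst-case iteration bound for randomized elimination
with a constant number of samples per edge.

\item \textbf{Spectral accuracy with no inversion bias.}
With $\rho=O(\varepsilon^{-2}\log^2n)$, \Trho gives a $(1\pm\varepsilon)$
approximation with high probability, at the cost
$O(\varepsilon^{-2}m\log^3n)$ of~\cite{KS}. The failure event carries a
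negligible part of the mean (Theorem~\ref{thm:spectral}), so averaging $N$
inverses reduces the error at rate $N^{-1/2}$ (Corollary~\ref{cor:average}).
\end{enumerate}

\paragraph{Closest earlier work.}
Derezi\'nski and coauthors correct the inversion bias of a row sample by
weighting its law with a determinant, and they realize that law by adding a
volume sample to an independent one~\cite{DM,DLM,DWH,DBPM}. We borrow both
ideas. Used directly in elimination, they would need a new global sample at
each pivot. Li and Schild~\cite{LS} and Bravo-Hermsdorff and
Gunderson~\cite{BG} preserve the Laplacian pseudoinverse in expectation while
deleting, contracting and reweighting single edges, and Li and Schild guide
these choices with random spanning trees. Neither work produces a triangular
factor. What is new here is a pair of vertex-elimination rules that keep one
tree exactly distributed throughout, and the guarantees for the resulting
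factors.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

Appendix~\ref{app:background} states the standard facts that we use. Arithmetic
is exact and has unit cost. We write $H_n=\sum_{k\le n}1/k$.

\paragraph{Graph Laplacians and SDDM systems.}
Let $G$ be a connected graph with $n+1$ vertices, $m$ edges and weights
$w_e>0$. One vertex $o$ is the \emph{ground}. The other vertices index the
standard basis of $\mathbb R^n$, and we set $\ee_o=\mathbf0$. For a pair
$e=\{u,u'\}$ let $\bb_e=\ee_u-\ee_{u'}$. The \emph{matrix of $G$} is
$A=\sum_ew_e\bb_e\bb_e^\top$. Every positive-definite SDDM matrix has this
form, with the edges at $o$ carrying its diagonal excess. The Laplacian of $G$
has pseudoinverse $\Pi(A^{-1}\oplus0)\Pi$, where $\Pi$ projects onto
$\mathbf1^\perp$, so our results apply to Laplacians as well.

The effective resistance $R(e)=\bb_e^\top A^{-1}\bb_e$ is a metric on the
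vertices, and $w_eR(e)\le1$ for every edge. For a forest $T$ let
$w_G(T)=\prod_{e\in T}w_e$, and let $Z(G)$ be the sum of $w_G(T)$ over spanning
trees. The matrix-tree theorem says $Z(G)=\det A$. We write $T\sim\UST(G)$ for
a spanning tree drawn with probability $w_G(T)/Z(G)$. Merging parallel edges
and adding their weights preserves $Z$, and it maps $\UST$ of the multigraph to
$\UST$ of the merged graph.

\paragraph{Approximate elimination.}
Let $G_t$ be the residual graph after $t$ pivots, with $G_0=G$, and let $S_t$
be its matrix, padded with zeros. Step $t$ picks a pivot $v\ne o$ and records
the column $\cc_t=S_{t-1}\ee_v/\sqrt a$. Then $S_{t-1}-\cc_t\cc_t^\top$ is the
matrix of the multigraph $G^\circ$ that consists of $G_{t-1}-v$ and the
clique~\eqref{eq:clique}. The next residual graph $G_t$ has a graph $\hK$ on
the neighbors of $v$ in place of the clique, with parallel edges merged. Put
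\[
A_t=\sum_{s\le t}\cc_s\cc_s^\top+S_t ,
\qquad\text{so that}\qquad
A_0=A,\quad A_t-A_{t-1}=\hK-K,\quad A_n=\hA .
\]
Suppose that the residual graphs are connected. The columns are triangular in
pivot order, so $A_t\succ0$, and the block of $A_t^{-1}$ on the remaining
vertices is the inverse of the same block of $S_t$. Also
\begin{equation}\label{eq:ratio}
\frac{\det A_t}{\det A_{t-1}}=\frac{a\,Z(G_t)}{Z(G_{t-1})}.
\end{equation}

\paragraph{The inverse-unbiased replacement problem.}
The \emph{history} consists of the past pivots and updates, together with any
bookkeeping that they determine. It does not include the tree that \TILT
carries. Pivots are always chosen from the history and fresh randomness. In
\emph{random order}, each pivot is uniform among the remaining vertices other
than $o$. A rule is \emph{inverse-unbiased} if at every step
\[
\E[A_t^{-1}\mid\text{history},\,v]=A_{t-1}^{-1}.
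\]
This implies $\E[\hA^{-1}]=A^{-1}$. If $\lambda_1,\ldots,\lambda_n$ are the
eigenvalues of $\hA^{-1}A$, we measure the error of the complete factor by
\begin{equation}\label{eq:D}
D(\hA)=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}
=\tr(\hA^{-1}A)+\tr(A^{-1}\hA)-2n .
\end{equation}

\begin{proposition}[Limits of local and unbiased rules]\label{prop:barrier}
\leavevmode
\begin{enumerate}
\item[(a)] If the law of $\hK$ depends only on $a_1,\ldots,a_d$ and the rule is
inverse-unbiased on every graph, then $\hK=K$ almost surely.
\item[(b)] If $\E[\hA]=A$ and $\E[\hA^{-1}]=A^{-1}$, then $\hA=A$ almost
surely.
\item[(c)] On the unit-weight star grounded at a leaf, CAST without splitting,
in random order, has $\E[D(\hA)]=\Omega(n^{3/2})$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

Any answer to Question~\ref{q:main} must therefore look beyond the pivot and
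give up $\E[\hK]=K$.

\paragraph{The initial tree.}
Our theorems take one sample $T_0\sim\UST(G)$ as input. Wilson's
algorithm~\cite{Wilson} provides an exact sample. The sampler of Anari et
al.~\cite{ALOVV} comes within total variation distance $\delta$ in time
$O(m\log m\log(m/\delta))$. With that sampler the whole construction takes
nearly linear time, and its output is within total variation distance $\delta$
of the exactly unbiased factor.

\section{TILT: Tree-Informed Laplacian Triangularization}\label{sec:tilt}

Both forms of \TILT hold a spanning tree $T$ of the residual graph. At a pivot
$v$, let $p\ge1$ be the number of edges of $T$ at $v$.

\subsection{The one-tree update}

\Ttree holds an auction among the tree edges at the pivot. Each bids a
uniformly random fraction of its weight. The winner is contracted, and every
other edge at the pivot has its weight capped at the winning bid
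(Algorithm~\ref{alg:tree}). The inserted graph is a star on the $d$ neighbors,
so it is connected and has $d-1$ edges. With hashed adjacency lists the step
takes $O(d)$ expected time.

\begin{algorithm}[h]
\caption{\Ttree update at pivot $v$}\label{alg:tree}
\begin{algorithmic}[1]
\State For each $i$ with $\{v,u_i\}\in T$, draw an independent bid
$h_i\sim\operatorname{Unif}(0,a_i)$
\State Let $c$ be the highest bidder and $h\gets h_c$
\State $\hK\gets\sum_{i\ne c}\min(a_i,h)\,\bb_{ic}\bb_{ic}^\top$
\State Contract the edge $\{v,u_c\}$ of $T$ into $u_c$
\end{algorithmic}
\end{algorithm}

For example, let $v$ have two unit edges. If both are bridges, both bid. The
new edge then has weight $h$ with density $2h$ on $(0,1)$, and its expected
resistance is $2$, as required. If a very heavy edge already joins the two
neighbors, there is almost always one bidder. Then $h$ is nearly uniform, and
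it is the expected \emph{conductance} that is close to its exact value $1/2$.
The number of bidders tells the rule which situation it is in.

\subsection{Exact transport of the tree via Pr\"ufer codes}\label{sec:transport}

A more accurate update must spread its edges over the clique. We first convert
$T$ into a spanning tree $T^\circ$ of $G^\circ$, without forming the clique.

The forest $F=T-v$ has $p$ components $Q_1,\ldots,Q_p$, which we number in
order of their smallest vertices. Each $Q_l$ contains exactly one
$T$-neighbor $x_l$ of $v$. If $p=1$, set $T^\circ=F$. Otherwise draw
$y_1,\ldots,y_{p-2}$ independently from the neighbors of $v$, choosing $u_i$
with probability $a_i/a$. Read the components containing
$y_1,\ldots,y_{p-2}$ as a Pr\"ufer code on $\{Q_1,\ldots,Q_p\}$, and decode it.
When step $s$ of the decoding removes the leaf $Q_l$, add the clique edge
$\{x_l,y_s\}$ to $F$. Join the last two components $Q_l,Q_{l'}$ by the clique
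edge $\{x_l,x_{l'}\}$. The result is $T^\circ$.

\begin{lemma}[Tree transport]\label{lem:transport}
If $T\sim\UST(G_{t-1})$, then each spanning tree $T^\circ$ of $G^\circ$ is
produced with probability $a\,w_{G^\circ}(T^\circ)/Z(G_{t-1})$. The output
contains exactly $p-1$ clique edges.
\end{lemma}
\begin{proof}See Appendix~\ref{app:transport}.\end{proof}

This is the sampler of CAST, run on the $p$ components of $T-v$ in place of the
$d$ neighbors. In random order $\E[p]<2$, so the transport is cheap even when
$d$ is large.

\subsection{The update at sampling rate \texorpdfstring{$\rho$}{rho}}

\Trho keeps two pieces of bookkeeping. Each edge has a \emph{label} $r_e$,
initially $\rho/w_e$. The edge behaves like $w_er_e$ parallel copies of weight
$1/r_e$, as in~\cite{KS}. Some edges are \emph{guards}. Initially the guards
form a spanning tree chosen independently of $T_0$, and they keep the residual
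graph connected whatever is sampled.

Number the neighbors of the pivot so that $a_1$ is largest, and let $r_i$ be
the label of $\{v,u_i\}$. A clique edge $g=\{u_i,u_j\}$ has weight
$w_g=a_ia_j/a$ and label $r_g=r_i+r_j$. It is \emph{protected} if it has the
form $\{u_1,u_i\}$ where $\{v,u_i\}$ is a guard. Algorithm~\ref{alg:rho} keeps
the protected edges, takes a Poisson sample of the others, and plants one extra
copy of each unprotected clique edge in $T^\circ$.

\begin{algorithm}[h]
\caption{\Trho update at pivot $v$}\label{alg:rho}
\begin{algorithmic}[1]
\State Transport $T$ to $T^\circ$
\State Insert each protected $g$ as a guard, with weight $\hw_g=w_g$ and label
$r_g$
\State For unprotected $g$, draw independent
$N_g\sim\operatorname{Poisson}(w_gr_g)$ \label{line:poisson}
\State For unprotected $g$, set $\hw_g\gets(N_g+\mathbf 1\{g\in T^\circ\})/r_g$;
if $\hw_g>0$, insert $g$ with label $r_g$
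\State Merge parallel edges: add weights, keep the smaller label, keep guard
status if either has it
\State $T\gets T^\circ$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:poisson} does not enumerate the clique. Draw a
$\operatorname{Poisson}(\sum_ia_ir_i)$ number of ordered pairs $(i,j)$, with
$i$ proportional to $a_ir_i$ and $j$ independently proportional to $a_j$.
Discard loops and protected pairs. The counts of the remaining unordered pairs
are independent Poisson variables with means $a_ia_j(r_i+r_j)/a$. The history
records the weights $\hw_g$, but not which copies were planted.

\begin{proposition}[Construction cost]\label{prop:cost}
For every $\rho>0$, given $T_0$, \Trho in random order has expected running
time and expected factor size $O(m+(\rho m+n)\log n)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

\section{Theory of the TILT Factorization}\label{sec:theory}

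\paragraph{Inverse unbiasedness.}
Each update is a reweighting of a simpler \emph{base rule} that ignores the
tree. Given the history and the pivot, a base rule draws an outcome $\omega$
from a law $P$, and $\omega$ determines $\hK$. We call the base rule
\emph{admissible} if $G_t$ is always connected and
\begin{equation}\label{eq:dp}
\int\det(M+\hK)\,P(d\omega)=\det(M+K)
\qquad\text{for every symmetric }M .
\end{equation}
This is a form of the determinant-preserving property of~\cite{DLM}. An update
that takes $T_{t-1}$ and returns $(\omega,T_t)$ \emph{tilts} the base rule if,
for $T_{t-1}\sim\UST(G_{t-1})$,
\begin{equation}\label{eq:tilt}
\Prob(d\omega,\ T_t=T)=\frac{a\,w_{G_t}(T)}{Z(G_{t-1})}\,P(d\omega).
\end{equation}

\begin{lemma}[Tilting]\label{lem:tilt}
Suppose that $T_0\sim\UST(G)$ and every step tilts an admissible base rule.
Then $T_t\sim\UST(G_t)$ given the history, and the rule is inverse-unbiased.
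The law of the complete history has density $\det\hA/\det A$ with respect to
its law under the base rule.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tilt}.\end{proof}

\begin{theorem}[Inverse unbiasedness]\label{thm:unbiased}
For every connected weighted graph and every history-based choice of pivots,
\Ttree tilts an admissible base rule. So does \Trho, for every $\rho>0$. In
both cases $\hA$ is positive definite and
\[
\E[\hA^{-1}]=A^{-1}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:unbiased}.\end{proof}

For \Trho, identity~\eqref{eq:dp} follows from independence. The edges of
\Ttree are strongly dependent, and there it follows by integrating the
derivative of a determinant as the cap $h$ rises from zero.

\subsection{Minimax optimality of the one-tree update}

Following~\cite{CAST}, the normalized size of an edge $\{u_i,u_j\}$ of weight
$\hw$ is $\hw\,\bb_{ij}^\top K^+\bb_{ij}=\hw\,(1/a_i+1/a_j)$. The \emph{risk}
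of a rule is the essential supremum of this size over the edges it inserts. A
\emph{one-tree} rule always inserts a weighted spanning tree of the neighbors.

\begin{theorem}[The minimax risk is $2$]\label{thm:minimax}
\Ttree has risk at most $2$. For every $d\ge2$, every inverse-unbiased one-tree
rule, even one that sees the whole graph, has risk at least $2-2/d$ at some
pivot of degree $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

Moving unbiasedness from the matrix to its inverse thus exactly doubles the
minimax constant of~\cite{CAST}. Since \Ttree only contracts and reweights
edges, it also preserves graph structure.

\begin{corollary}[Minors and planar factors]\label{cor:minor}
For every nonempty vertex set $U$, there is a random weighted minor of $G$ with
vertex set $U$ in which each pair has expected effective resistance equal to
its effective resistance in $G$.

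With minimum-degree pivoting, not counting edges at $o$, the factor of \Ttree
has at most $n+2mH_n$ nonzeros. If the off-diagonal pattern of $A$ is planar,
it has at most six nonzeros per column.
\end{corollary}
\begin{proof}See Appendix~\ref{app:minor}.\end{proof}

\subsection{A global certificate at every sampling rate}

Inverse unbiasedness fixes the mean of the first trace in~\eqref{eq:D}. Only
the planted copies raise the mean of the second, and on average there are fewer
than $n$ of them.

\begin{theorem}[Eigenvalue clustering]\label{thm:bulk}
For every $\rho>0$, \Trho in random order satisfies
\[
\E[D(\hA)]\le\frac n\rho .
\]
For $0<\eta<1$, PCG with this factor reduces the $A$-norm error by a factor
$\eta$, for all right-hand sides, within a number of iterations whose
expectation is $O\bigl((1+n/\rho)^{2/3}\log(2/\eta)\bigr)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bulk}.\end{proof}

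The $1/\rho$ second-moment bound of~\cite{CAST} concerns one pivot.
Theorem~\ref{thm:bulk} gives the same rate, averaged over the spectrum, after
all $n$ pivots and with no logarithmic loss. For $\varepsilon\le1$, the
expected fraction of eigenvalues outside
$[(1+\varepsilon)^{-1},1+\varepsilon]$ is at most $2/(\rho\varepsilon^2)$.

\subsection{Spectral accuracy and averaging}

An exact mean would be of little use if rare, nearly singular factors carried
much of it. The next theorem excludes this.

\begin{theorem}[Spectral accuracy]\label{thm:spectral}
Let $0<\varepsilon\le1/2$, $0<\delta<1$, $\ell=\ln(6n^2/\delta)$ and
$\rho\ge18\ell^2/\varepsilon^2$. Run \Trho in random order, and let
$\mathcal B$ be the event that
$(1-\varepsilon)A\preceq\hA\preceq(1+\varepsilon)A$ fails. Then
\[
\Prob(\mathcal B)\le\delta
\qquad\text{and}\qquad
\E[\hA^{-1}\mathbf1_{\mathcal B}]\preceq\delta A^{-1}.
\]
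\end{theorem}
\begin{proof}See Appendix~\ref{app:spectral}.\end{proof}

\begin{corollary}[Averaging]\label{cor:average}
With these parameters, let $\hA^{(1)},\ldots,\hA^{(N)}$ come from independent
runs with independent initial trees. With probability at least
$1-(N+1)\delta$,
\[
\Bigl\|\frac1N\sum_{i=1}^NA^{1/2}\bigl(\hA^{(i)}\bigr)^{-1}A^{1/2}-I\Bigr\|
\le\delta+12\varepsilon\sqrt{\ell/N}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:average}.\end{proof}

\paragraph{Scope of the guarantees.}
Inverse unbiasedness holds for any pivot rule that does not look at the tree.
The cost and accuracy bounds for \Trho assume random order. We do not bound the
variance of $\hA^{-1}$ for \Ttree or for small $\rho$, and we do not claim that
\Ttree is a good preconditioner. We have run no experiments and make no claim
about practical speed.

\section{Related Work}

\paragraph{Randomized approximate elimination.}
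Kyng and Sachdeva~\cite{KS} prove spectral accuracy with
$O(\varepsilon^{-2}\log^2n)$ copies of each edge. Our labels, the use of the
resistance triangle inequality, and the stopped martingale in random order come
from their analysis. The rules of~\cite{AC,CAST,VAC} are designed for one or
two samples per edge, and those papers give no accuracy bound for the complete
factor in that regime. Smaller accurate factors exist~\cite{KLPSS}. Our
iteration bound concerns elimination without oversampling, and does not improve
the fastest Laplacian solvers.

\paragraph{Inversion bias.}
For row sampling, inversion bias can be corrected by determinantal
averaging~\cite{DM} and by volume-rescaled or surrogate
sketches~\cite{DWH,DLM,DBPM}. Suitable sparse sketches make it
small~\cite{DLDM}. These methods return a sampled matrix that must still be
factored. Random spanning forests give unbiased estimates of solutions to SDDM
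systems directly~\cite{PABT}, but they do not give a Cholesky factor.

\paragraph{Graph reduction.}
Bravo-Hermsdorff and Gunderson~\cite{BG} choose their edge operations using the
current effective resistances. Li and Schild~\cite{LS} draw a fresh tree for
each batch of edges. They obtain a minor that is accurate on the terminals with
high probability and that retains additional vertices.
Corollary~\ref{cor:minor} removes every additional vertex and guarantees only
the expectation.

\paragraph{Random spanning trees.}
Durfee, Peebles, Peng and Rao~\cite{DPPR} sparsify Schur complements while
approximately preserving determinants. They also lift a random spanning tree of
a Schur complement back to the original graph. Lemma~\ref{lem:transport} goes
in the opposite direction, using the Pr\"ufer sampler of~\cite{CAST,VAC}. To
control the planted copies we reveal a determinantal sample in random order, an
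idea of Kyng and Song~\cite{KSong}.

\paragraph{Conclusion.}
No sparse rule that sees only the pivot is inverse-unbiased, but one random
spanning tree of the input is enough to remove the bias at every pivot. For
one-tree updates the price is a factor of two in the minimax risk. For
spectrally accurate factors there is no asymptotic price over~\cite{KS} beyond
sampling the tree. Whether the exponent $2/3$ in Theorem~\ref{thm:bulk} can be
lowered at constant $\rho$ remains open.

\appendix

\section{Background}\label{app:background}

\paragraph{Pr\"ufer codes.}
Given a tree on $p\ge2$ ordered labels, delete the smallest leaf and record its
neighbor, $p-2$ times. This is a bijection between such trees and sequences of
$p-2$ labels. Decoding recovers the deleted leaves in the same order, in $O(p)$
time.

\paragraph{Poisson size-biasing.}
If $q_\nu$ is the probability mass function of $\operatorname{Poisson}(\nu)$,
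with $q_\nu(-1)=0$, then
\begin{equation}\label{eq:poisson}
q_\nu(N-1)=q_\nu(N)\,N/\nu\qquad(N\ge0).
\end{equation}

\paragraph{Volume sampling.}
Let finitely many vectors $\mathbf z_f\in\mathbb R^n$ satisfy
$\Sigma=\sum_f\mathbf z_f\mathbf z_f^\top\succ0$. A \emph{volume sample} is an
$n$-element index set $\mathcal S$ drawn with probability
$\det([\mathbf z_f]_{f\in\mathcal S})^2/\det\Sigma$. By~\cite{Lyons},
$\Prob(J\subseteq\mathcal S)$ is the principal minor on $J$ of the
positive-semidefinite matrix $(\mathbf z_f^\top\Sigma^{-1}\mathbf z_{f'})$.
Fischer's determinant inequality then gives, for $f\notin J$,
\begin{equation}\label{eq:negative}
\Prob(f\in\mathcal S\mid J\subseteq\mathcal S)
\le\Prob(f\in\mathcal S)=\mathbf z_f^\top\Sigma^{-1}\mathbf z_f .
\end{equation}

\paragraph{Matrix inequalities.}
For a fixed symmetric $W$ and a random symmetric $Y$, Lieb's theorem
gives~\cite[Corollary~3.3]{Tropp}
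\begin{equation}\label{eq:lieb}
\E\tr\exp(W+Y)\le\tr\exp\bigl(W+\log\E e^Y\bigr).
\end{equation}
The map $\tr\exp$ is monotone in the Loewner order. If $0\preceq Y\preceq I$,
then $e^Y\preceq I+2Y$, and therefore
\begin{equation}\label{eq:chernoff}
\log\E e^Y\preceq\E e^Y-I\preceq2\,\E Y .
\end{equation}
If $Y_1,\ldots,Y_N$ are independent, centered, symmetric $n\times n$ matrices
of norm at most $\beta$, then~\cite[Theorem~1.3]{Tropp}
\begin{equation}\label{eq:hoeffding}
\Prob\Bigl(\bigl\|\textstyle\sum_iY_i\bigr\|\ge s\Bigr)
\le2n\exp\bigl(-s^2/(8N\beta^2)\bigr).
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

(a) Take the star with weights $a_1,\ldots,a_d$, join each leaf to a new ground
vertex with weight $s>0$, and eliminate the center. Inverse unbiasedness on the
block of the leaves says
\[
\E[(sI+\hK)^{-1}]=(sI+K)^{-1}.
\]
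The law of $\hK$ does not depend on $s$, and $\hK\succeq0$. By bounded
convergence we may differentiate at $s=1$, which gives
$\E[(I+\hK)^{-2}]=(I+K)^{-2}$. Thus the symmetric matrix $X=(I+\hK)^{-1}$
satisfies $\E[(X-\E X)^2]=0$. Hence $X=(I+K)^{-1}$ almost surely.

(b) By~\eqref{eq:D}, $\E[D(\hA)]=0$, so every $\lambda_i$ equals $1$ almost
surely.

(c) Leaves eliminated before the center create no fill. Suppose the center is
eliminated at step $t$. Its degree $d$ is then uniform on $\{1,\ldots,n\}$, and
$A=A_{t-1}\succeq K$. Every clique edge has weight $1/d$, and CAST inserts a
uniform labeled tree whose edges have weight $1/2$. Writing
$\operatorname{dist}$ for hop distance in that tree,
\[
\tr(A_t^{-1}A)\ge\tr(A_t^{-1}K)
=\frac1d\sum_{i<j}2\operatorname{dist}(u_i,u_j).
\]
Two given vertices of a uniform labeled tree have expected distance
$\Theta(\sqrt d)$~\cite{MM}. The right-hand side therefore has mean
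$\Omega(n^{3/2})$. Later steps are unbiased and $X\mapsto\tr(X^{-1}A)$ is
convex on positive-definite matrices, so they cannot lower the mean of the
left-hand side. Now apply~\eqref{eq:D}. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

Write $a(u_i)=a_i$ and $Z=Z(G_{t-1})$. Fix a spanning forest $F$ of
$G_{t-1}-v$ with $p$ components, each containing a neighbor of $v$, and let
$w(F)$ be its weight. These are exactly the forests that can occur as $T-v$.
They are also exactly the forests that can occur as the non-clique edges of a
spanning tree of $G^\circ$. The trees $T$ with $T-v=F$ correspond to choices of
one neighbor $x_l$ of $v$ in each $Q_l$, and have probability
$w(F)\prod_la(x_l)/Z$.

If $p=1$, summing over $x_1$ shows that $T^\circ=F$ has probability
$a\,w(F)/Z$, as claimed.

Let $p\ge2$. The procedure maps $(x_1,\ldots,x_p,y_1,\ldots,y_{p-2})$ to a set
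of $p-1$ clique edges that forms a tree on the components. This map is a
bijection. To invert it, run Pr\"ufer encoding on the tree of components. When
step $s$ deletes the leaf $Q_l$, its remaining edge has one endpoint in $Q_l$,
which is $x_l$, and the other endpoint is $y_s$. The last edge gives the two
remaining vertices $x_l,x_{l'}$.

The endpoints of the added edges, with multiplicity, are all the $x_l$ and all
the $y_s$. By~\eqref{eq:clique},
\[
w_{G^\circ}(T^\circ)=w(F)\,a^{-(p-1)}\prod_la(x_l)\prod_sa(y_s).
\]
The probability of producing $T^\circ$ is
\[
\frac{w(F)\prod_la(x_l)}{Z}\prod_{s=1}^{p-2}\frac{a(y_s)}a
=\frac{a\,w_{G^\circ}(T^\circ)}{Z}.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

Suppose that $k$ non-ground vertices remain. The carried tree has $k$ edges, at
least one of them at $o$, and the pivot is uniform. Hence
\begin{equation}\label{eq:treedeg}
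\E[p\mid\text{history}]\le(2k-1)/k<2 .
\end{equation}

Call $w_er_e$ the \emph{load} of an edge. The total load is initially $\rho m$.
A step removes load $\sum_ia_ir_i$. The protected edges and the Poisson samples
add expected load
\[
\sum_gw_gr_g=\sum_ia_ir_i(1-a_i/a)\le\sum_ia_ir_i .
\]
The planted copies add at most $p-1$, and merging does not increase the load.
By~\eqref{eq:treedeg}, the expected total load never exceeds $\rho m+n$.

The new guard graph is the old one with $v$ identified with $u_1$. It therefore
remains connected and spanning, and has at most $n$ edges.

Consider an edge that is not a guard and whose endpoints are not adjacent in
$G$. It is a merger of unprotected contributions. If its label is $r$, one of
those contributions had label $r$ and weight at least $1/r$. Its load is thus
at least $1$.

Each adjacent pair of $G$ is read at a pivot only once. Apart from these $m$
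pairs, the degree of the pivot is at most its incident load $\sum_ia_ir_i$ plus
its number of guards. Their sum has expectation at most $2(\rho m+2n)/k$.
Summing over $k$, both the total pivot degree and the total incident load have
expectation at most $m+2(\rho m+2n)H_n$. This bounds the factor size.

With alias tables and hashed adjacency lists, a step takes expected time
$O(d+\sum_ia_ir_i)$ apart from the transport. Store $T$ in Euler-tour
trees~\cite{HK}, augmented with the smallest vertex of each component. The
transport makes $O(p)$ cuts, links and component queries and sorts $p$
components, in time $O(p\log n)$. By~\eqref{eq:treedeg}, the expected total is
$O(n\log n)$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Assume that $T_{t-1}\sim\UST(G_{t-1})$ given the history. The pivot is chosen
without looking at the tree, so the same holds given the pivot as well.
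Sum~\eqref{eq:tilt} over $T$ and use~\eqref{eq:ratio}. This shows that $\omega$
has density $\det A_t/\det A_{t-1}$ with respect to $P$. Dividing
\eqref{eq:tilt} by this marginal shows that $T_t\sim\UST(G_t)$ given $\omega$,
which completes the induction. The densities telescope to $\det\hA/\det A$.

For any vector $\bb$, the matrix determinant lemma gives
\[
\E[1+\bb^\top A_t^{-1}\bb\mid\text{history},v]
=\int\frac{\det(A_t+\bb\bb^\top)}{\det A_{t-1}}\,P(d\omega)
=\frac{\det(A_{t-1}+\bb\bb^\top)}{\det A_{t-1}}
=1+\bb^\top A_{t-1}^{-1}\bb .
\]
The first equality uses that $A_t$ is invertible $P$-almost surely, which holds
because the base rule keeps $G_t$ connected. The second is~\eqref{eq:dp} with
$M=A_{t-1}-K+\bb\bb^\top$. A symmetric matrix is determined by its quadratic
form, so the rule is inverse-unbiased. \qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}

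We verify the hypotheses of Lemma~\ref{lem:tilt}. It suffices to
check~\eqref{eq:tilt} before parallel edges are merged, because merging sums
both sides over the choices of parallel edges.

\paragraph{The base rule of \Ttree.}
Let $\omega=(c,h)$ have density $1/a$ on
$\{(c,h):1\le c\le d,\ 0<h<a_c\}$, and define $\hK$ as in
Algorithm~\ref{alg:tree}. All inserted weights are positive, so $G_t$ is
connected.

To prove~\eqref{eq:dp}, fix $M$ and add a new coordinate with basis vector
$\ee_*$. For $\xi\in\mathbb R_{\ge0}^d$ put
\[
f(\xi)=\det\Bigl((M\oplus0)+\sum_i\xi_i(\ee_*-\ee_{u_i})(\ee_*-\ee_{u_i})^\top\Bigr).
\]
At $\xi=0$ the new row vanishes, so $f(0)=0$. For $\xi\ne0$, eliminating the
new coordinate gives
\[
f(\xi)=\Bigl(\sum_i\xi_i\Bigr)\det\bigl(M+K(\xi)\bigr),
\]
where $K(\xi)$ is the clique~\eqref{eq:clique} of the star with weights $\xi$.
Each $\xi_c$ multiplies a rank-one matrix, so $f$ is affine in $\xi_c$.
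Therefore
\[
\partial_cf(\xi)=\lim_{\xi_c\to\infty}\frac{f(\xi)}{\xi_c}
=\det\Bigl(M+\sum_{i\ne c}\xi_i\bb_{ic}\bb_{ic}^\top\Bigr).
\]
Follow the path $\xi_i(h)=\min(a_i,h)$ from $0$ to $(a_1,\ldots,a_d)$.
Coordinate $c$ moves at unit speed while $h<a_c$ and is constant afterwards.
Hence
\[
a\det(M+K)=f(a_1,\ldots,a_d)-f(0)
=\sum_c\int_0^{a_c}\det\Bigl(M+\sum_{i\ne c}\min(a_i,h)\bb_{ic}\bb_{ic}^\top\Bigr)dh .
\]
Dividing by $a$ gives~\eqref{eq:dp}.

\paragraph{The auction tilts this rule.}
Fix $(c,h)$ with $0<h<a_c$. Contraction is a bijection from the spanning trees
$T$ of $G_{t-1}$ that contain $\{v,u_c\}$ to the spanning trees $T'$ of the
unmerged graph $G_t$. Let $J=\{i:\{v,u_i\}\in T\}$. The joint density of
holding $T$ and of $c$ winning with bid $h$ is
\[
\frac{w_{G_{t-1}}(T-v)\prod_{i\in J}a_i}{Z(G_{t-1})}
\cdot\frac1{a_c}\prod_{i\in J\setminus\{c\}}\frac{\min(a_i,h)}{a_i}
=\frac{w_{G_t}(T')}{Z(G_{t-1})}.
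\]
Since $P$ has density $1/a$, this is~\eqref{eq:tilt}.

\paragraph{The base rule of \Trho.}
The base rule is Algorithm~\ref{alg:rho} without the planted copies. Its
outcome $\omega$ is the vector of counts $r_g\hw_g$ of the unprotected edges.
The guards stay connected and spanning, because each step identifies $v$ with
$u_1$ in the guard graph. Thus $G_t$ is connected. The function
$\det(M+\sum_g\hw_g\bb_g\bb_g^\top)$ is affine in each $\hw_g$. Under $P$ the
$\hw_g$ are independent with means $w_g$, which proves~\eqref{eq:dp}.

\paragraph{Planting tilts this rule.}
Given $T^\circ$, identity~\eqref{eq:poisson} shows that the algorithm produces
$\omega$ with probability $P(\omega)\prod_g\hw_g/w_g$, where the product is
over the unprotected clique edges of $T^\circ$. Multiply by the probability of
$T^\circ$ from Lemma~\ref{lem:transport}. The result is
$P(\omega)\,a\,w_{G_t}(T^\circ)/Z(G_{t-1})$, which is~\eqref{eq:tilt}. \qed

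\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Since $h\le a_c$, an inserted edge has normalized size
\[
\min(a_i,h)\Bigl(\frac1{a_i}+\frac1{a_c}\Bigr)
\le\min(a_i,a_c)\Bigl(\frac1{a_i}+\frac1{a_c}\Bigr)\le2 .
\]
For the lower bound, eliminate the center of a unit-weight star with $d$
leaves, one of which is the ground. Any two leaves are at resistance $2$, so an
inverse-unbiased rule leaves them at expected resistance $2$. If the rule has
risk $\beta$, every inserted edge has resistance at least $2/\beta$. In a tree
on $d$ vertices, $d-1$ pairs are adjacent and all other pairs are at least two
edges apart. The average hop distance over pairs is thus at least $2-2/d$. The
inserted tree is the whole residual graph, so $2\ge(2/\beta)(2-2/d)$. \qed

\subsection{Proof of Corollary~\ref{cor:minor}}\label{app:minor}

Choose the ground in $U$ and eliminate the $t$ vertices outside $U$ with
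\Ttree. Each step contracts an edge and changes weights, so $G_t$ is a weighted
minor with vertex set $U$. For a pair $e\subseteq U$, its resistance in $G_t$
is $\bb_e^\top A_t^{-1}\bb_e$. By inverse unbiasedness this has mean $R(e)$.

The number of edges never increases. With $k$ non-ground vertices left, the
minimum degree is at most $2m/k$, so the column has at most $1+2m/k$ nonzeros.
Summing over $k$ gives $n+2mH_n$. The graph $G_t-o$ arises from $G_{t-1}-o$ by
contracting an edge if $u_c\ne o$, and by deleting $v$ if $u_c=o$. Planarity is
therefore preserved, and a simple planar graph has a vertex of degree at most
five. \qed

\subsection{Proof of Theorem~\ref{thm:bulk}}\label{app:bulk}

Every label satisfies
\begin{equation}\label{eq:label}
r_e\ge\rho R(e),
\end{equation}
where $R$ is the resistance in the \emph{input} graph. This holds initially
because $w_eR(e)\le1$. It passes to $r_g=r_i+r_j$ by the triangle inequality,
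and merging preserves it. One step of \Trho satisfies
\begin{equation}\label{eq:increment}
A_t-A_{t-1}=\sum_g(N_g-w_gr_g)\frac{\bb_g\bb_g^\top}{r_g}
+\sum_{g\in T^\circ}\frac{\bb_g\bb_g^\top}{r_g},
\end{equation}
with both sums over unprotected clique edges. The first sum has conditional
mean zero. The second has at most $p-1$ terms, and by~\eqref{eq:label} each
adds at most $1/\rho$ to $\tr(A^{-1}A_t)$. By~\eqref{eq:treedeg},
$\E\tr(A^{-1}\hA)\le n+n/\rho$. Theorem~\ref{thm:unbiased} gives
$\E\tr(\hA^{-1}A)=n$. Now~\eqref{eq:D} yields $\E[D(\hA)]\le n/\rho$.

For the iteration count we use the outlier argument of~\cite{AL,SW}. After $s$
iterations, the relative $A$-norm error of PCG is at most
$\max_i|f(\lambda_i)|$ for every polynomial $f$ of degree at most $s$ with
$f(0)=1$. Let $\sigma=D(\hA)+2$ and $\zeta=2\sigma^{1/3}\ge2$. Each eigenvalue
has $\lambda_i+1/\lambda_i\le\sigma$, so $\lambda_i\ge1/\sigma$. An eigenvalue
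above $\zeta$ contributes at least $\zeta/4$ to $D(\hA)$, so there are at most
$2\sigma^{2/3}$ of them.

Let $f$ be the product of $\prod_{\lambda_i>\zeta}(1-x/\lambda_i)$ and the
Chebyshev polynomial for $[1/\sigma,\zeta]$, normalized to equal $1$ at $0$.
The first factor vanishes at the outliers and lies in $[0,1]$ on this interval.
The second is at most $\eta$ in absolute value there, with degree
$O(\sqrt{\sigma\zeta}\log(2/\eta))$. So $O(\sigma^{2/3}\log(2/\eta))$
iterations suffice. By Jensen's inequality,
$\E[\sigma^{2/3}]\le(2+n/\rho)^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Replace every vector $\bb$ by $A^{-1/2}\bb$ and every matrix $X$ by
$A^{-1/2}XA^{-1/2}$, so that $A=I$. Put $X_g=\bb_g\bb_g^\top/r_g$.
By~\eqref{eq:label}, $\|X_g\|\le1/\rho$.

\paragraph{A family of tilted laws.}
Fix $M\succeq0$. By~\eqref{eq:dp}, $\det(M+A_t)$ is a positive martingale under
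the base rule in random order. Let $\mathbb Q_M$ be the law of the history with
density $\det(M+\hA)/\det(M+I)$ with respect to that process. By
Lemma~\ref{lem:tilt}, $\mathbb Q_0$ is the law of the algorithm. We prove
\begin{equation}\label{eq:allM}
\mathbb Q_M(\mathcal B)\le\delta\qquad\text{for every }M\succeq0 .
\end{equation}
The case $M=0$ is the first claim. The case $M=\bb\bb^\top$ gives
\[
\E\bigl[(1+\bb^\top\hA^{-1}\bb)\mathbf1_{\mathcal B}\bigr]
=(1+\|\bb\|^2)\,\mathbb Q_{\bb\bb^\top}(\mathcal B)
\le\delta(1+\|\bb\|^2).
\]
Replacing $\bb$ by $s\bb$, dividing by $s^2$ and letting $s\to\infty$ gives the
second claim. All expectations below are under $\mathbb Q_M$.

\paragraph{The law of one step.}
Given the history, a step has density $\det(M+A_t)/\det(M+A_{t-1})$ with
respect to the base rule. This density has mean one for each pivot, so the
pivot is still uniform. Fix the pivot, and let $g$ range over unprotected
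clique edges. Then
\[
M+A_{t-1}=B+\sum_gw_g\bb_g\bb_g^\top,
\qquad
M+A_t=B+\sum_g\hw_g\bb_g\bb_g^\top,
\]
where $B\succeq0$ collects $M$, the recorded columns, the edges not incident to
$v$, and the protected edges. Write
$B=\sum_{i=1}^n\mathbf z_i\mathbf z_i^\top$, and let $\mathcal S$ be a volume
sample from the vectors $\mathbf z_i$ and $\sqrt{w_g}\,\bb_g$. By the
Cauchy--Binet formula, the density equals
$\E_{\mathcal S}\prod_{g\in\mathcal S}(\hw_g/w_g)$. By~\eqref{eq:poisson}, the
increment $\Delta=A_t-A_{t-1}$ is therefore distributed as
\[
\sum_g(N_g-w_gr_g)X_g+\sum_{g\in\mathcal S}X_g ,
\]
where the $N_g\sim\operatorname{Poisson}(w_gr_g)$ are independent of each other
and of $\mathcal S$.

\paragraph{The exponential moment of one step.}
Assume $\|A_{t-1}-I\|\le\varepsilon$. Let $\theta=\pm\ell/\varepsilon$, so that
$|\theta|\le\rho$, and let $W$ be a symmetric matrix determined by the history.
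Since $e^x-1-x\le x^2$ for $|x|\le1$,
\[
\log\E e^{\theta(N_g-w_gr_g)X_g}
=w_gr_g\bigl(e^{\theta X_g}-I-\theta X_g\bigr)
\preceq\frac{\theta^2}{\rho}\,w_g\bb_g\bb_g^\top .
\]
Applying~\eqref{eq:lieb} to each $N_g$ in turn gives
\begin{equation}\label{eq:afterpoisson}
\E\tr\exp(W+\theta\Delta)
\le\E_{\mathcal S}\tr\exp\Bigl(W+\frac{\theta^2}\rho K
+\theta\sum_{g\in\mathcal S}X_g\Bigr).
\end{equation}
If $\theta<0$, the last sum can be dropped by monotonicity.

Let $\theta>0$. Since $M+A_{t-1}\succeq I/2$, the marginal
$\pi_g=\Prob(g\in\mathcal S)$ is at most $2w_g\|\bb_g\|^2$. Thus
$\sum_g\pi_gX_g\preceq(2/\rho)K$. Reveal the $n$ elements of $\mathcal S$ in
uniformly random order. Let $Y_i=\theta X_g$ if the $i$th element is a clique
edge $g$, and $Y_i=0$ otherwise. Given the first $i-1$ elements, $\mathcal S$
is a volume sample conditioned to contain them. By~\eqref{eq:negative}, the
next element is $g$ with probability at most $\pi_g/(n-i+1)$.
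By~\eqref{eq:chernoff},
\[
\log\E[e^{Y_i}\mid\text{first }i-1\text{ elements}]
\preceq\frac{4\theta}{\rho\,(n-i+1)}\,K .
\]
This bound does not depend on the revealed elements. Apply~\eqref{eq:lieb}
in~\eqref{eq:afterpoisson} for $i=n,\ldots,1$. For either sign of $\theta$ we
obtain
\begin{equation}\label{eq:onestep}
\E[\tr\exp(W+\theta\Delta)\mid\text{history},v]
\le\tr\exp\Bigl(W+\frac{\theta^2+4|\theta|H_n}{\rho}K\Bigr)
\le\tr\exp(W+K/6).
\end{equation}
The last inequality uses $H_n\le\ell$ and $\varepsilon\le1/2$, which give
$\theta^2+4|\theta|H_n\le3\ell^2/\varepsilon^2\le\rho/6$.

Now average over the $k=n-t+1$ possible pivots, writing $K_v$ for the clique of
$v$. Each $K_v$ is dominated by the matrix of the edges at $v$, and
$S_{t-1}\preceq A_{t-1}\preceq\frac32I$. Hence $K_v\preceq\frac32I$ and
$\sum_vK_v\preceq2S_{t-1}\preceq3I$. By~\eqref{eq:chernoff},
$\log\E_ve^{K_v/6}\preceq I/k$. Combining this with~\eqref{eq:lieb}
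and~\eqref{eq:onestep},
\begin{equation}\label{eq:super}
\E[\tr\exp(W+\theta\Delta)\mid\text{history}]\le e^{1/k}\tr\exp W .
\end{equation}

\paragraph{Stopping.}
Let $\tau$ be the first $t$ with $\|A_t-I\|>\varepsilon$, or $n$ if there is
none. Apply~\eqref{eq:super} with $W=\theta(A_{t-1}-I)$ at the steps
$t\le\tau$. This yields
\[
\E\tr\exp\bigl(\theta(A_\tau-I)\bigr)\le ne^{H_n}\le3n^2 .
\]
On $\mathcal B$ we have $\|A_\tau-I\|>\varepsilon$, so the trace exceeds
$e^\ell$ for one of the two signs of $\theta$. Markov's inequality gives
$\mathbb Q_M(\mathcal B)\le6n^2e^{-\ell}=\delta$, which is~\eqref{eq:allM}.
\qed

\subsection{Proof of Corollary~\ref{cor:average}}\label{app:average}

Normalize $A=I$ again, and let $Y=(\hA^{-1}-I)\mathbf1_{\mathcal B^c}$. Then
$\|Y\|\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. By
Theorem~\ref{thm:unbiased},
\[
\E Y=\Prob(\mathcal B)\,I-\E[\hA^{-1}\mathbf1_{\mathcal B}] .
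\]
By Theorem~\ref{thm:spectral}, both terms lie between $0$ and $\delta I$, so
$\|\E Y\|\le\delta$. Apply~\eqref{eq:hoeffding} to $N$ independent copies of
$Y-\E Y$, with $\beta=4\varepsilon$ and $s=12\varepsilon\sqrt{\ell N}$. Their
average has norm at most $12\varepsilon\sqrt{\ell/N}$, except with probability
$2ne^{-\ell}\le\delta$. With probability at least $1-N\delta$, no run lies in
$\mathcal B$, and then every copy of $Y$ equals
$(\hA^{(i)})^{-1}-I$. A union bound completes the proof. \qed

\end{document}
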